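# A Short Proof of the Regret Bound for Follow the Leader with Dropout Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Erven, Kotłowski and Warmuth (2014) showed that Follow the Leader, applied to losses perturbed by binarized dropout, has regret $O(\sqrt{L^*\ln K}+\ln K)$ without tuning. Here $K$ is the number of experts and $L^*$ is the loss of the best one. Their proof identifies a worst-case loss sequence and analyses it in two regimes.

We give a short proof that needs no worst-case sequence. Each expert is examined at the moment its own perturbed loss reaches a level $m$. For binary losses, the number of its losses dropped by then has a distribution that the adversary cannot influence, and one identity between binomial coefficients relates these numbers to the regret. For every dropout probability $\alpha\in(0,1)$ and all losses in $[0,1]$, we obtain regret at most $\big(4\sqrt{L^*\ln K/\alpha}+\ln K+1\big)/(1-\alpha)$, which is always below the original bound.

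**Keywords:** Prediction with expert advice, Follow the Perturbed Leader, dropout, small-loss bounds, hitting times

## 1. Introduction

In *prediction with expert advice*, an algorithm repeatedly selects one of $K$ experts and then learns the loss of each of them. Its *regret* is the amount by which its expected total loss exceeds the total loss $L^*$ of the best expert. *Follow the Leader* (FTL) selects an expert with the smallest loss so far, and can have regret linear in $L^*$. Exponential weights (Littlestone and Warmuth, 1994) and FTL with additive noise (Kalai and Vempala, 2005) reduce this to $O(\sqrt{L^*\ln K}+\ln K)$, provided that a parameter is tuned.

Van Erven, Kotłowski and Warmuth (2014) found that no tuning is needed if FTL is run on losses that are randomly rounded to $\{0,1\}$ and then erased with a fixed probability $\alpha$. Their main result (Theorem 3.1 there) is that this *binarized dropout perturbation* (BDP) algorithm has regret at most

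$$
\frac{1}{\alpha^2(1-\alpha)}\Big(4\sqrt{2L^*\ln(3K)}+3\ln(1+L^*)\Big)+\frac{\ln(3K)}{\alpha(1-\alpha)^2}+\frac3\alpha. \tag{1.1}
$$

Their proof builds on the analysis of random-walk perturbations by Devroye, Lugosi and Neu (2013), and bounds the probability of a leader change in a given trial. The obstacle is that, in a given trial, different experts carry different amounts of noise. They overcome it by splitting and swapping trials until a canonical worst-case sequence is reached. They then compare leader changes in neighbouring trials of that sequence, bound two regimes separately, and optimize the boundary between the regimes.

We know of no other proof of (1.1). Among later works on related algorithms, Li and Tewari (2018) prove Hannan consistency when whole trials are sampled. Wei (2026) analyses random reweighting of past trials in linear bandits, but needs smooth weight distributions, which excludes dropout.

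Our proof compares the experts at equal *perturbed loss* instead of at equal time. Suppose the losses are binary. When an expert keeps its $m$-th unit loss, the number of its losses dropped so far is negative binomial, with the same parameters for every expert and every loss sequence. The obstacle therefore disappears. Three short steps remain: the regret is bounded by the numbers of tied leaders at each level, these are bounded by the expected maximum of $K$ negative binomial variables, and that maximum is bounded by its moment generating function.

Several ingredients are borrowed, although we prove all of them here. The reduction to binary losses is due to van Erven et al. (2014, Lemma 3.3). Bounding the loss of FTL by one harmonic sum per level is the textbook analysis of the Randomized Greedy algorithm (Blum and Mansour, 2007). Shifting the distribution of one expert, and paying for the shift with an expected maximum, is an idea of Devroye et al. (2013) that van Erven et al. also use. What is new is to apply the shift to hitting times, where it is an exact identity on every binary sequence, and to feed the result into the harmonic sums.

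**Outline** Section 2 defines the algorithm. Section 3 contains the complete proof of (1.1), in a sharper form. Section 4, which is independent of Section 3, gives a short proof of the second guarantee of van Erven et al., constant regret on stochastic losses with a gap.

## 2. The Dropout Algorithm

**Setting** A sequence $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T\in[0,1]^K$ is fixed in advance. In trial $t$ the algorithm selects an expert $\hat k_t$ and then observes $\boldsymbol\ell_t$. With $L_{t,k}=\sum_{s\le t}\ell_{s,k}$ and $L^*=\min_kL_{T,k}$, the regret is

$$
\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T\ell_{t,\hat k_t}\Big]-L^*,
$$

where the expectation is over the algorithm's randomness. For $K=1$ the regret is zero, so we assume $K\ge2$.

**Binarized Dropout** Fix $\alpha\in(0,1)$ and write $p=1-\alpha$. The BDP algorithm draws independent perturbed losses

$$
\widetilde\ell_{t,k}\sim\mathrm{Bernoulli}(p\,\ell_{t,k}),\qquad\text{with sums}\qquad\widetilde L_{t,k}=\sum_{s\le t}\widetilde\ell_{s,k}.
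$$

The *leaders* in trial $t$ are the experts that minimize $\widetilde L_{t-1,k}$, and $\hat k_t$ is a uniformly random leader.

## 3. Regret Bounded in Terms of $L^*$

**Theorem 3.1** *For every $\alpha\in(0,1)$ and every sequence of losses in $[0,1]$, the BDP algorithm satisfies*

$$
\mathcal R_T\le\frac1{1-\alpha}\left(4\sqrt{\frac{L^*\ln K}{\alpha}}+\ln K+1\right).
$$

This implies (1.1), because $1/\sqrt\alpha\le1/\alpha^2$ and $\ln K+1\le\ln(3K)$.

Let $k^*$ be an expert with $L_{T,k^*}=L^*$. We first pass to binary losses.

**Lemma 3.2** *Let $f$ be concave and nondecreasing on $[0,\infty)$. If $\mathcal R_T\le f(L^*)$ for all sequences of binary losses, then the same holds for all sequences of losses in $[0,1]$.*

**Proof** Generate the perturbed losses in two stages: draw independent $b_{t,k}\sim\mathrm{Bernoulli}(\ell_{t,k})$, and then independently replace each by $0$ with probability $\alpha$. Conditionally on $b$, we are running BDP on the binary sequence $b$, whose best expert has loss at most $B=\sum_{t\le T}b_{t,k^*}$. Since $\hat k_t$ is independent of $(b_{t,1},\dots,b_{t,K})$ and $\mathbb E[B]=L^*$, the hypothesis and Jensen's inequality give

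$$
\mathbb E\Big[\sum_{t=1}^T\ell_{t,\hat k_t}\Big]=\mathbb E\Big[\sum_{t=1}^Tb_{t,\hat k_t}\Big]\le\mathbb E[B+f(B)]\le L^*+f(L^*).\qquad\blacksquare
$$

For the rest of the proof the losses are binary, so each unit loss is independently *kept* with probability $p$ or *dropped* with probability $\alpha$. We also continue the game forever with $\boldsymbol\ell_t=(1,\dots,1)$ for $t>T$. This changes neither $\mathcal R_T$ nor $L^*$, and it makes the hitting times

$$
\tau_{m,k}=\min\{t\ge0:\widetilde L_{t,k}=m\},\qquad m=0,1,2,\dots,
$$

almost surely finite. The smallest perturbed loss first equals $m$ at time $\sigma_m=\max_k\tau_{m,k}$. The number of experts tied for the lead at that moment is

$$
N_m=\big|\{k:\tau_{m+1,k}>\sigma_m\}\big|\ge1.
$$

In particular, $N_0=K$. We bound the regret in terms of the $N_m$, and then show that $\mathbb E[N_m]$ approaches $1$ as $m$ grows.

### 3.1. From Regret to Ties

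**Lemma 3.3** *For binary losses,*

$$
p\,\mathcal R_T\le1+\sum_{m=0}^{L^*}\mathbb E[\ln N_m].
$$

**Proof** Condition on all perturbed losses, so that only the tie-breaking is random. Let *phase $m$* consist of the trials $\sigma_m<t\le\sigma_{m+1}$, which are those with $\min_k\widetilde L_{t-1,k}=m$. The phase starts with $N_m$ leaders. During the phase no expert joins them, and a leader leaves as soon as it keeps a loss.

If a trial has $n$ leaders and $d$ of them keep a loss, then the expected perturbed loss of the algorithm in that trial is

$$
\frac dn\le\sum_{i=n-d+1}^n\frac1i,
$$

and $n-d$ of the leaders remain at level $m$. Hence the whole phase costs at most $\sum_{i=1}^{N_m}1/i\le1+\ln N_m$.

Trials $1,\dots,T$ lie in phases $m\le\widetilde L_{T,k^*}$, and $\widetilde L_{T,k^*}\le L^*$. Summing over these phases and removing the conditioning, we get

$$
\mathbb E\Big[\sum_{t=1}^T\widetilde\ell_{t,\hat k_t}\Big]\le\mathbb E\big[\widetilde L_{T,k^*}\big]+1+\sum_{m=0}^{L^*}\mathbb E[\ln N_m].
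$$

The left side equals $p(\mathcal R_T+L^*)$, because $\hat k_t$ is independent of the perturbed losses of trial $t$. On the right, $\mathbb E[\widetilde L_{T,k^*}]=pL^*$. ∎

### 3.2. The Expected Number of Ties

Fix $m\ge1$, and let $D_k$ be the number of unit losses of expert $k$ that are dropped before time $\tau_{m,k}$. Whatever the loss sequence, $D_k$ is the number of failures before the $m$-th success in independent coin flips with success probability $p$. Its mean is $\alpha m/p$. The next lemma is the main step of the proof.

**Lemma 3.4** *For binary losses and $m\ge1$,*

$$
\mathbb E[N_m]\le\frac p{\alpha m}\,\mathbb E\big[\max_kD_k\big].
$$

**Proof** Suppose that expert $k$ receives its $n$-th unit loss in trial $t$, where $n>m$. Then

$$
\Pr(\tau_{m+1,k}=t)=\binom{n-1}{m}p^{m+1}\alpha^{n-m-1}
=\frac{p\,(n-m)}{\alpha m}\,\underbrace{\binom{n-1}{m-1}p^m\alpha^{n-m}}_{\Pr(\tau_{m,k}=t)}.
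$$

On the event $\tau_{m,k}=t$ we have $D_k=n-m$, so

$$
\Pr(\tau_{m+1,k}=t)=\frac p{\alpha m}\,\mathbb E\big[D_k\mathbf 1\{\tau_{m,k}=t\}\big]. \tag{3.1}
$$

If $n\le m$, or if $\ell_{t,k}=0$, both sides of (3.1) vanish. Thus (3.1) holds for every trial $t$.

Let $Y_k=\max_{j\ne k}\tau_{m,j}$, which is independent of the perturbed losses of expert $k$. Since $\tau_{m+1,k}>\tau_{m,k}$, expert $k$ is counted in $N_m$ exactly when $\tau_{m+1,k}>Y_k$. Conditioning on $Y_k$ and summing (3.1) over $t>Y_k$ gives

$$
\mathbb E[N_m]=\sum_{k=1}^K\Pr(\tau_{m+1,k}>Y_k)=\frac p{\alpha m}\,\mathbb E\Big[\sum_{k=1}^KD_k\mathbf 1\{\tau_{m,k}>Y_k\}\Big].
$$

The event $\tau_{m,k}>Y_k$ says that expert $k$ reaches level $m$ strictly after all others. This holds for at most one $k$, so the last sum is at most $\max_kD_k$. ∎

The loss sequence plays no further role. We bound the expected maximum by the usual exponential moment method (see e.g. Cesa-Bianchi and Lugosi, 2006, Appendix A).

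**Lemma 3.5** *Let $x=\sqrt{\ln K/(\alpha m)}$. Then*

$$
\frac p{\alpha m}\,\mathbb E\big[\max_kD_k\big]\le(1+x)^2.
$$

**Proof** Each $D_k$ is a sum of $m$ independent copies of a variable $G$ with $\Pr(G=i)=p\alpha^i$ for $i\ge0$. For $\theta\in(0,1)$ we have $e^{\theta p}\le1/(1-\theta p)$ and $\alpha<1-\theta p$, so

$$
\mathbb E\big[e^{\theta pG}\big]\le\sum_{i\ge0}p\Big(\frac\alpha{1-\theta p}\Big)^i=\frac{1-\theta p}{1-\theta}=1+\frac{\alpha\theta}{1-\theta}.
$$

By Jensen's inequality and $\ln(1+y)\le y$,

$$
\theta p\,\mathbb E\big[\max_kD_k\big]\le\ln\sum_{k=1}^K\mathbb E\big[e^{\theta pD_k}\big]\le\ln K+\frac{\alpha m\theta}{1-\theta}.
$$

After division by $\alpha m\theta$, the right side becomes $x^2/\theta+1/(1-\theta)$. For $\theta=x/(1+x)$ this equals $(1+x)^2$. ∎

### 3.3. The Bounds Together

**Proof of Theorem 3.1** For binary losses and $m\ge1$, Jensen's inequality and Lemmas 3.4 and 3.5 give

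$$
\mathbb E[\ln N_m]\le\ln\mathbb E[N_m]\le2\ln\Big(1+\sqrt{\frac{\ln K}{\alpha m}}\Big)\le2\sqrt{\frac{\ln K}{\alpha m}}.
$$

Insert this into Lemma 3.3. Since $N_0=K$ and $\sum_{m=1}^{L^*}m^{-1/2}\le2\sqrt{L^*}$, we obtain

$$
p\,\mathcal R_T\le1+\ln K+4\sqrt{\frac{L^*\ln K}\alpha}.
$$

The right side is concave and nondecreasing in $L^*$, so Lemma 3.2 extends the bound to all losses in $[0,1]$. ∎

## 4. Constant Regret on Stochastic Losses

Now let the loss vectors be random. The regret is still averaged only over the algorithm's randomness, so it is a function of the losses. Van Erven et al. (2014, Theorem 4.1) prove the following result with $8$ in place of the constants $2$ and $4$. Like them we use Hoeffding's inequality, but we apply it to the losses and the dropout jointly.

**Theorem 4.1** *Let $\gamma,\delta\in(0,1]$. Suppose that $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T\in[0,1]^K$ are independent, and that a fixed expert $k^*$ satisfies $\mathbb E[\ell_{t,k}-\ell_{t,k^*}]\ge\gamma$ for all $t$ and all $k\ne k^*$. Then, with probability at least $1-\delta$,*

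$$
\mathcal R_T\le\frac2{(1-\alpha)^2\gamma^2}\ln\frac{4K}{(1-\alpha)^2\gamma^2\delta}+3.
$$

**Proof** Put $c=p^2\gamma^2/2$ and $n=\lceil c^{-1}\ln(2K/(c\delta))\rceil$. It suffices to show that $\mathcal R_T\le n+2$ with probability at least $1-\delta$. Since $\mathcal R_T\le T$, we may assume $T>n$.

By Hoeffding's (1963) inequality, a sum of $t$ independent variables in $[-1,1]$, each with mean at least $p\gamma$, is nonpositive with probability at most $e^{-ct}$. For $k\neq k^*$, this applies both to $L_{t,k}-L_{t,k^*}$ and to $\widetilde L_{t,k}-\widetilde L_{t,k^*}$. Let $q_t$ be the conditional probability of $\hat k_t\ne k^*$ given the losses. Union bounds over $k$ give

$$
\Pr(L_{T,k^*}>L^*)\le Ke^{-cT}\le\frac\delta2,
\qquad
\mathbb E\Big[\sum_{t=n+2}^Tq_t\Big]\le K\sum_{t>n}e^{-ct}\le\frac{Ke^{-cn}}c\le\frac\delta2.
$$

By Markov's inequality, with probability at least $1-\delta$ we have both $L_{T,k^*}=L^*$ and $\sum_{t=n+2}^Tq_t\le1$. On this event, $\mathcal R_T\le\sum_{t=1}^Tq_t\le n+2$. ∎
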